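\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\cE}{\mathcal E}
\newcommand{\bE}{\overline{\mathcal E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{The exact trade-off between convex and strongly convex Nesterov
acceleration: transition coefficients and matching lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

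\begin{document}
\maketitle

\begin{abstract}
Transition coefficients for Nesterov acceleration are tuned to a strong
convexity parameter $\mu$ and yield both an $\bigO(1/t^2)$ estimate and an
exponential estimate. In the framework of He and Fang, both estimates require
the objective to be $\mu$-strongly convex, and the exponent is $\sqrt\mu$. We
remove strong convexity from the first estimate and find the best exponent
that can accompany it. At large horizons $T$, one prescribed damping can
guarantee $C\norm{x_0-x^*}^2/T^2$ on all convex objectives and
$\bigO(e^{-rT})$ on all $\mu$-strongly convex objectives if and only if
\[
    \sqrt{2/C}+r/\sqrt{2\mu}\le1 .
\]
Every boundary point is attained by pausing the clock in the damping $3/t$.
A sawtooth variant needs no horizon. It has exponent $(1-\eps)\sqrt{2\mu}$
and a convex constant of the optimal order $\eps^{-2}$. The converse covers
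every nonnegative damping, with no monotonicity or continuity assumption.
Both constructions extend to one-sequence and two-sequence forward-backward
schemes, and the discrete trade-off is sharp in the ill-conditioned limit.
\end{abstract}

\noindent\textbf{Keywords:}
Nesterov acceleration; time-dependent damping; forward-backward algorithms;
transition coefficients; worst-case lower bounds

\section{Introduction}

\subsection{Problem setting and motivation}

Consider the minimization of a convex function $\Phi$ on a real Hilbert
space. Let $x^*$ be a minimizer and $x_0$ a starting point, and write
$\Phi^*:=\Phi(x^*)$ and $R:=\norm{x_0-x^*}$. The continuous model of Nesterov
acceleration is
\begin{equation}\label{dy}
    \ddot x(t)+\delta(t)\dot x(t)+\nabla\Phi(x(t))=0,
    \qquad x(0)=x_0,\quad \dot x(0)=0 .
\end{equation}
By a \emph{damping} we mean any locally integrable function
$\delta:(0,+\infty)\to[0,+\infty)$. For $\nu\ge0$, its worst-case residual at
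time $T$ is
\[
    e_\nu(\delta,T):=\sup\frac{\Phi(x(T))-\Phi^*}{\norm{x_0-x^*}^2}.
\]
The supremum runs over all Hilbert spaces, all $\nu$-strongly convex $\Phi$
with a minimizer $x^*$ and a Lipschitz gradient, and all $x_0\ne x^*$. The
Lipschitz constant is unrestricted, and $\nu=0$ is the convex class.

Throughout, $\mu>0$ is the value to which the coefficients are tuned. It is
often only a guess, so the objective may or may not be $\mu$-strongly convex.
One would like a damping for which $e_\mu$ decays at an accelerated
exponential rate while $e_0$ still decays like $1/T^2$. This paper determines
how small the two quantities can be at the same time.

\subsection{Accelerated rates for convex and strongly convex objectives}

On convex objectives, the damping $3/t$ gives $e_0\le2/T^2$ \cite{SBC}. It
models Nesterov's method \cite{N83} and its composite versions \cite{BT,Tseng}.

On $\mu$-strongly convex objectives, the classical estimate for the damping
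$2\sqrt\mu$ has exponent $\sqrt\mu$. The corresponding discrete factor, for
step size $s$, is $1-\sqrt{s\mu}$ \cite{N04}. Aujol, Dossal and Rondepierre
\cite{ADR} obtained the exponent $\sqrt{2\mu}$ with the damping
$3\sqrt{\mu/2}$. Pasechnyuk-Vilensky and Tak\'a\v c
\cite[Theorem~3.1 and Corollary~3.2]{PT} showed that no \emph{constant}
damping does better on the class above, and that the exact exponent of
$2\sqrt\mu$ is $\frac43\sqrt\mu$. See \cite{PS} for the exact rate of the
discrete method with its standard constant parameters.

Discrete methods with additional correction terms reach the factor
$(1-\sqrt{s\mu})^2$ for the squared distance \cite{TD,UTDT}. They lie outside
the inertial schemes studied here.

\subsection{Transition coefficients and their limitations}

Coefficients joining the two regimes appear in \cite{CP,LC,KY}. He and Fang
\cite{HF} constructed whole families of dampings that pass from $\gamma/t$,
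$\gamma\ge3$, to $2\sqrt\mu$, together with one-sequence and two-sequence
discretizations. Their main estimates are
\begin{equation}\label{eq_HF}
    \bigO\bigl(\min\{t^{-2},e^{-\sqrt\mu\,t}\}\bigr)
    \qquad\text{and}\qquad
    \bigO\bigl(\min\{k^{-2},(1-\sqrt{s\mu})^k\}\bigr).
\end{equation}
The fastest continuous estimate of this form that we know is Ushiyama's
\cite{U}. In the normalization \eqref{dy}, it is
$\bigO(\min\{t^{-2},e^{-\sqrt{2\mu}\,t}\})$ for the damping
$3\sqrt{\mu/2}\coth(\sqrt{\mu/2}\,t)$, and it has a forward-backward
counterpart.

In these results the polynomial term, too, assumes that $\Phi$ is
$\mu$-strongly convex. That assumption cannot be dropped: each of these
dampings has a positive limit, which forces $T^2e_0(\delta,T)\to+\infty$
(Remark~\ref{rem_limit}). Arjevani and Shamir \cite{AS} discuss the related
obstruction for stationary algorithms.

Restarting is another response to an uncertain $\mu$. The prescribed restart
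periods of Fercoq and Qu \cite{FQ} and the schemes of \cite{RA,RG}, which
compare function values, are optimal up to logarithmic factors. These works
do not determine which pairs $(e_0,e_\mu)$ a single prescribed coefficient
can achieve.

\subsection{Contributions and organization}

Our constructions use the following condition. Unlike the one in \cite{HF},
it does not involve $\mu$, and it lets the coefficient function fall.

\begin{assumption}\label{ass}
The damping is $\delta=3/(2\theta)$, where $\theta$ is piecewise affine, is
bounded below by a positive constant on each compact subset of $(0,+\infty)$,
and satisfies
\[
    \theta(t)\le \frac t2,
    \qquad
    \theta(t')\le\theta(t)+\frac{t'-t}{2}
    \qquad(0<t\le t').
\]
\end{assumption}

The results are as follows.
\begin{itemize}
\item
We construct a damping with $e_0\le2/T_c^2$ and
$e_\mu\le8T_c^{-2}e^{-\sqrt{2\mu}\,T_s}$ at the horizon $T_c+T_s$
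(Theorem~\ref{thm_pause}). For each $\eps\in(0,1)$ we also construct a
horizon-free damping with
\[
    e_0(\delta,t)\le\frac{400}{\eps^2t^2}\quad(t>0),
    \qquad
    e_\mu(\delta,t)\le30\mu\,e^{-(1-\eps)\sqrt{2\mu}\,t}
    \quad(t\ge\sqrt{2/\mu})
\]
(Theorem~\ref{thm_saw}). For $\eps<1-1/\sqrt2$, this improves both the
hypothesis and the exponent in the first estimate of \eqref{eq_HF}.

\item
We prove the corresponding estimates for both forward-backward schemes of
\cite{HF} (Theorems~\ref{thm_dpause} and~\ref{thm_dsaw}). For every
$s\mu\in(0,1)$, the linear factor can be made smaller than $1-\sqrt{s\mu}$
while $\bigO(k^{-2})$ holds on all convex problems.

\item
We prove a matching lower bound for every damping (Theorem~\ref{thm_lower}).
It gives our main result, the exact region
$\sqrt{2/C}+r/\sqrt{2\mu}\le1$ (Corollary~\ref{cor_region}). In particular,
the exponents compatible with $\bigO(t^{-2})$ on all convex objectives are
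exactly those below $\sqrt{2\mu}$.
\end{itemize}
Dividing a time budget between two methods is an elementary idea. What we
show is that one damping can make this division without loss in the convex
constant or in the exponent, and that no damping does asymptotically better.

Section~\ref{sec_cont} treats the dynamics and Section~\ref{sec_disc} the
algorithms. Section~\ref{sec_lower} contains the lower bounds, and
Section~\ref{sec_conc} concludes.

\section{Continuous-time dynamics}\label{sec_cont}

We first associate a family of energies with \eqref{dy}, then estimate their
maximum, and finally choose the coefficient. Set
\[
    \sigma:=\sqrt{2\mu}.
\]
In all proofs we normalize $x^*=0$ and $\Phi^*=0$.

\subsection{A family of two-state couplings}

Equation \eqref{dy} is understood as
\begin{equation}\label{eq_int}
    \dot x(t)=-\int_0^te^{-\int_u^t\delta}\,\nabla\Phi(x(u))\,\dd u,
    \qquad x(0)=x_0 .
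\end{equation}
The kernel takes values in $[0,1]$, so Picard iteration gives a unique global
solution when $\nabla\Phi$ is Lipschitz. The estimates of this section use
only that $\Phi$ is $C^1$ and that $x$ is a solution. The mechanical energy
$W:=\Phi(x)-\Phi^*+\frac12\norm{\dot x}^2$ satisfies
\begin{equation}\label{eq_W}
    \dot W=-\delta\norm{\dot x}^2\in[-2\delta W,0].
\end{equation}

Let $\vartheta$ be any solution of
\begin{equation}\label{eq_char}
    \dot\vartheta=\delta\vartheta-1 .
\end{equation}
Then the state $z=x+\vartheta\dot x$ satisfies
$\dot z=-\vartheta\nabla\Phi(x)$. One dynamic therefore has many two-state
representations, each with the energy of \cite{SBC,AC},
\[
    V(t,\vartheta):=\vartheta^2\bigl(\Phi(x(t))-\Phi^*\bigr)
    +\tfrac12\norm{x(t)-x^*+\vartheta\dot x(t)}^2 .
\]
We control these energies together through
\[
    \cE(t):=\max_{0\le\vartheta\le\theta(t)}V(t,\vartheta),
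    \qquad
    \bE(t):=\max_{0\le\vartheta\le1/\sigma}V(t,\vartheta).
\]
Since $V(t,\cdot)$ is convex, each maximum is attained at an endpoint.

\subsection{Convergence analysis}

\begin{theorem}\label{thm_energy}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] If $\Phi$ is convex, then $\cE$ is nonincreasing, $\cE\le R^2/2$,
and
\[
    \Phi(x(t))-\Phi^*\le\frac{\cE(t)}{\theta(t)^2},
    \qquad
    W(t)\le\frac{4\cE(t)}{\theta(t)^2}.
\]
\item[(ii)] If $\Phi$ is $\mu$-strongly convex, then $\bE\le4W/\sigma^2$. If
also $\theta=1/\sigma$ on $(a,b)$, then
$\bE(b)\le4e^{-\sigma(b-a)}\bE(a)$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ Fix $0<a<b$ and solve \eqref{eq_char} backward from a value
$\vartheta(b)\in[0,\theta(b)]$. We claim that $0\le\vartheta\le\theta$ on
$[a,b]$. If $\vartheta(u)<0$ for some $u<b$, then $\vartheta$ decreases after
$u$, so $\vartheta(b)<0$, a contradiction. Suppose that
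$\vartheta(u)>\theta(u)$. Since $\dot\vartheta>1/2$ wherever
$\vartheta>\theta$, the function $\vartheta$ stays above the line
$\theta(u)+(t-u)/2$ for $t\ge u$. This line dominates $\theta$, so
$\vartheta(b)>\theta(b)$, again a contradiction.

Hence $\dot\vartheta\le1/2$ on $[a,b]$, and convexity gives
\[
    \frac{\dd}{\dd t}V(t,\vartheta(t))
    =2\vartheta\dot\vartheta\,\Phi(x)-\vartheta\ip{x}{\nabla\Phi(x)}
    \le\vartheta(2\dot\vartheta-1)\Phi(x)\le0 .
\]
Thus $\cE(b)\le\cE(a)$. As $a\downarrow0$, we have $\theta(a)\to0$ and
$\cE(a)\to R^2/2$. The bound on $\Phi$ is immediate. For the bound on $W$,
put $z=x+\theta\dot x$. Then $\norm{x},\norm{z}\le\sqrt{2\cE}$, so
\[
    \theta^2W=V(t,\theta)-\ip{x}{z}+\tfrac12\norm{x}^2\le4\cE .
\]

$(ii)$ Strong convexity gives $\sigma\norm{x}\le2\sqrt{\Phi(x)}$. For
$0\le\vartheta\le1/\sigma$ it follows that
\[
    \sigma^2V(t,\vartheta)
    \le\Phi(x)+\tfrac12\bigl(2\sqrt{\Phi(x)}+\norm{\dot x}\bigr)^2\le4W .
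\]
On $(a,b)$ the damping is $3\sigma/2$, and we use the energy of \cite{ADR}:
\[
    U:=\sigma^2\bigl(V(t,1/\sigma)-\tfrac12V(t,0)\bigr)
    =W+\sigma\ip{x}{\dot x}+\frac\mu2\norm{x}^2 .
\]
Since $\ip{x}{\nabla\Phi(x)}\ge\Phi(x)+\frac\mu2\norm{x}^2$,
\[
    \dot U=-\frac\sigma2\norm{\dot x}^2-\sigma^2\ip{x}{\dot x}
    -\sigma\ip{x}{\nabla\Phi(x)}\le-\sigma U .
\]
Therefore $U(t)\le\sigma^2\bE(a)e^{-\sigma(t-a)}$.

Put $z=x+\dot x/\sigma$. Then
$U=\Phi(x)-\frac\mu2\norm{x}^2+\frac{\sigma^2}2\norm{z}^2
\ge\frac{\sigma^2}2\norm{z}^2$, so
$\norm{z(t)}\le(2\bE(a))^{1/2}e^{-\sigma(t-a)/2}$. Integrating
$\dot x=\sigma(z-x)$ from $\norm{x(a)}\le(2\bE(a))^{1/2}$ gives
\[
    \norm{x(b)}\le(2\bE(a))^{1/2}
    \bigl(2e^{-\sigma(b-a)/2}-e^{-\sigma(b-a)}\bigr).
\]
Hence $V(b,0)\le4e^{-\sigma(b-a)}\bE(a)$, and
$V(b,1/\sigma)=\sigma^{-2}U(b)+\frac12V(b,0)\le3e^{-\sigma(b-a)}\bE(a)$.
\end{proof}

\subsection{Paused and sawtooth damping coefficients}

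\paragraph{A paused clock.}
The first damping follows $3/t$ until it reaches $3\sigma/2$, keeps this
value for a time $T_s$, and then continues its descent.

\begin{theorem}\label{thm_pause}
Let $T_c\ge2/\sigma$, $T_s\ge0$ and $T=T_c+T_s$. Take $\delta=3/(2\theta)$
with
\[
    \theta(t)=\max\Bigl\{\min\Bigl\{\frac t2,\frac1\sigma\Bigr\},
    \frac{t-T_s}2\Bigr\}.
\]
Then
\[
    e_0(\delta,T)\le\frac{2}{T_c^2},
    \qquad
    e_\mu(\delta,T)\le\frac{8}{T_c^2}\,e^{-\sqrt{2\mu}\,T_s}
    \le4\mu\,e^{-\sqrt{2\mu}\,T_s}.
\]
\end{theorem}

\begin{proof}
Assumption~\ref{ass} holds and $\theta(T)=T_c/2$, so
$\Phi(x(T))\le4\cE(T)/T_c^2$. In the convex case, $\cE(T)\le R^2/2$. In the
strongly convex case, $\cE=\bE$ on $[2/\sigma,2/\sigma+T_s]$, and
Theorem~\ref{thm_energy} gives
$\cE(T)\le\cE(2/\sigma+T_s)\le2R^2e^{-\sigma T_s}$.
\end{proof}

\paragraph{A sawtooth coefficient.}
To remove the horizon, we restart the growth of $\theta$ at geometrically
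spaced times. The velocity is never reset. For $\eps\in(0,1)$ and $j\ge0$,
put
\[
    T_j:=\frac{28\cdot2^j}{\eps\sigma},
    \qquad
    S_j:=\Bigl(1-\frac\eps2\Bigr)T_j .
\]
Then $2/\sigma<S_0<T_0<S_1<\cdots$. Define
\begin{equation}\label{eq_saw}
    \theta(t):=
    \begin{cases}
        t/2,&0<t\le2/\sigma,\\
        1/\sigma+(t-S_j)/2,&S_j\le t\le T_j,\\
        1/\sigma,&\text{otherwise}.
    \end{cases}
\end{equation}

\begin{theorem}\label{thm_saw}
Let $\delta=3/(2\theta)$ with $\theta$ given by \eqref{eq_saw}. For every
convex $\Phi$,
\[
    \Phi(x(t))-\Phi^*\le\frac{400R^2}{\eps^2t^2},\qquad t>0,
\]
and $400$ can be replaced by $128$ for $t\ge T_0$. If $\Phi$ is
$\mu$-strongly convex, then also
\[
    \Phi(x(t))-\Phi^*\le30\mu R^2e^{-(1-\eps)\sqrt{2\mu}\,t},
    \qquad t\ge\sqrt{2/\mu}.
\]
\end{theorem}

\begin{proof}
Assumption~\ref{ass} holds, so Theorem~\ref{thm_energy} applies. For
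$t\le2/\sigma$ the residual is at most $2R^2/t^2$. For
$2/\sigma\le t\le T_0$ it is at most $\sigma^2R^2/2\le392R^2/(\eps t)^2$. For
$T_j\le t\le2T_j$ we have $\theta(T_j)\ge\eps T_j/4\ge\eps t/8$, and hence
\[
    \Phi(x(t))\le W(T_j)\le\frac{2R^2}{\theta(T_j)^2}
    \le\frac{128R^2}{\eps^2t^2}.
\]

Now let $\Phi$ be $\mu$-strongly convex. On $[S_j,T_j]$ we have
$\bE(t)\le\cE(t)\le\cE(S_j)=\bE(S_j)$. Since $\sigma\theta(T_j)\ge8$,
\[
    \bE(T_j)\le\frac{4W(T_j)}{\sigma^2}
    \le\frac{16\,\cE(T_j)}{\sigma^2\theta(T_j)^2}\le\frac14\bE(S_j).
\]
Each tooth thus cancels the factor $4$ lost on the plateau before it. Let
$P(t)$ be the time spent on plateaus up to $t$. Induction over the teeth
gives
\[
    \bE(t)\le2R^2e^{-\sigma P(t)},\qquad t\ge2/\sigma .
\]
The time spent in teeth up to $t$ is at most $\eps t$. It suffices to check
this at $t=T_j$, where that time equals $\frac\eps2(2T_j-T_0)$. Hence
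$P(t)\ge(1-\eps)t-2/\sigma$. The claim follows from
$\Phi(x)\le\sigma^2\bE$ and $4e^2<30$.
\end{proof}

\begin{remark}
For fixed $t$ and small $\mu$, this damping equals $3/t$. The convex limits
$\gamma/t$, $\gamma>3$, of \cite{HF} are also available. Use
$\theta(t)=3t/(2\gamma)$ until $\theta$ reaches $1/\sigma$, and delay the
rest of \eqref{eq_saw} accordingly. The same proof gives the same rates, with
constants and a starting time that depend on $\gamma$.
\end{remark}

\section{Accelerated forward-backward schemes}\label{sec_disc}

Let $\Phi=f+g$, where $f$ is convex with an $L$-Lipschitz gradient and $g$ is
proper, closed and convex. Fix $0<s\le1/L$ and suppose that
$q:=s\mu\in(0,1)$. Strong convexity of $f$ is assumed only where stated.

\subsection{A common form of the one-sequence and two-sequence schemes}

Starting from $x_{-1}=x_0\in\operatorname{dom}g$, consider
\begin{equation}\label{alg}
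\left\{
\begin{aligned}
    y_k&=x_k+\beta_k(x_k-x_{k-1}),\\
    z_{k+1}&=\prox_{s\omega_kg}
    \bigl(x_k+\omega_k(y_k-x_k)-s\omega_k\nabla f(y_k)\bigr),\\
    x_{k+1}&=x_k+(z_{k+1}-x_k)/\omega_k ,
\end{aligned}
\right.
\end{equation}
with $\omega_k\ge1$. The choice $\omega_k=1$ is the one-sequence scheme
$x_{k+1}=\prox_{sg}(y_k-s\nabla f(y_k))$. The choice $\omega_k=t_{k+1}$, with
$t_k$ defined below, has the two-sequence form of \cite{Tseng,HF}. Write
\[
    d_k:=x_k-x_{k-1},\qquad
    F_k:=2s\bigl(\Phi(x_k)-\Phi^*\bigr),\qquad
    W_k:=F_k+\norm{d_k}^2 .
\]
We need the usual descent inequality with a free weight.

\begin{lemma}\label{lem_desc}
Let $f$ be $\nu$-strongly convex, $\nu\ge0$, and let $x^*=0$. For
$0\le\alpha\le1/\omega_k$,
\[
    F_{k+1}+\norm{d_{k+1}+\alpha x_k}^2
    \le(1-\alpha)F_k+(1-s\nu)\norm{\beta_kd_k+\alpha x_k}^2
    -s\nu\alpha(1-\alpha)\norm{x_k}^2 .
\]
\end{lemma}

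\begin{proof}
Put $w=(1-\alpha)x_k$ and $u=(1-\omega_k\alpha)x_k$, so that
$z_{k+1}-u=\omega_k(x_{k+1}-w)$. The proximal step gives
$\zeta:=(y_k-x_{k+1})/s-\nabla f(y_k)\in\partial g(z_{k+1})$. Thus
\begin{align*}
    g(x_{k+1})
    &\le(1-\omega_k^{-1})g(x_k)
    +\omega_k^{-1}\bigl(g(u)+\ip{\zeta}{z_{k+1}-u}\bigr)\\
    &\le(1-\alpha)g(x_k)+\alpha g(0)+\ip{\zeta}{x_{k+1}-w}.
\end{align*}
For the smooth term,
\begin{align*}
    f(x_{k+1})&\le f(w)+\ip{\nabla f(y_k)}{x_{k+1}-w}
    +\frac1{2s}\norm{x_{k+1}-y_k}^2-\frac\nu2\norm{y_k-w}^2,\\
    f(w)&\le(1-\alpha)f(x_k)+\alpha f(0)
    -\frac\nu2\alpha(1-\alpha)\norm{x_k}^2 .
\end{align*}
Add the three inequalities, multiply by $2s$, and use
\[
    2\ip{y_k-x_{k+1}}{x_{k+1}-w}+\norm{x_{k+1}-y_k}^2
    =\norm{y_k-w}^2-\norm{x_{k+1}-w}^2 .\qedhere
\]
\end{proof}

\subsection{Energy estimates}

Define
\begin{equation}\label{eq_par}
    a:=\sqrt{2q(1+q)},\quad
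    \tau:=\frac{a}{a+1-q},\quad
    \rho:=1-\tau,\quad
    \bar t:=\frac1\tau,\quad
    \bar\beta:=\rho\,\frac{a-q}{a}.
\end{equation}
Since $a>q+\sqrt q$, we have $\sqrt q<\tau<a/(1+\sqrt q)$. This implies
\begin{equation}\label{eq_rel}
    \rho<1-\sqrt q,\qquad q<\tau^2\le2q,\qquad \tau+q\le a .
\end{equation}
Also, $\rho=1-\sqrt{2q}+\bigO(q)$ as $q\downarrow0$.

\begin{assumption}\label{ass_d}
We have $t_1=1$, $\beta_0=0$, and $1\le\omega_k\le t_{k+1}$ for all $k\ge0$.
For each $k\ge1$, the step from $x_k$ to $x_{k+1}$ is of one of two types:
\begin{align*}
    &\text{ramp step:}&&t_{k+1}=t_k+\tfrac12,
    \quad\beta_k=(t_k-1)/t_{k+1};\\
    &\text{plateau step, allowed when }t_k\ge\bar t:
    &&t_{k+1}=\bar t,\quad\beta_k=\bar\beta .
\end{align*}
\end{assumption}

The discrete energies are
\[
    V_k(\vartheta):=\vartheta^2F_k+\norm{x_{k-1}-x^*+\vartheta d_k}^2,
    \qquad
    \cE_k:=\max_{[0,t_k]}V_k,
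    \qquad
    \bE_k:=\max_{[0,\bar t]}V_k .
\]

\begin{theorem}\label{thm_denergy}
Let Assumption~\ref{ass_d} hold.
\begin{enumerate}
\item[(i)] The sequences $(W_k)_{k\ge1}$ and $(\cE_k)_{k\ge1}$ are
nonincreasing, and
\[
    \cE_k\le R^2,\qquad t_k^2F_k\le\cE_k,\qquad t_k^2W_k\le4\cE_k .
\]
\item[(ii)] If $f$ is $\mu$-strongly convex, then $\bE_k\le4\bar t^{\,2}W_k$.
If also $x_k$ is followed by $n\ge1$ plateau steps, then
$\bE_{k+n}\le4\rho^{n-1}\bE_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ We apply Lemma~\ref{lem_desc} with $\nu=0$. Since $\beta_k\in[0,1]$,
the weight $\alpha=0$ gives $W_{k+1}\le W_k$. For $k=0$, the weight
$\alpha=1$ gives $V_1(1)\le R^2=V_1(0)$.

Let $k\ge1$, $t=t_{k+1}$ and $\vartheta=1+t\beta_k$. A ramp step has
$\vartheta=t_k$, and a plateau step has
$\vartheta=\bar t-\frac{1-q}{2(1+q)}$. In both cases
$t-\frac12\le\vartheta\le t_k$. The weight $\alpha=1/t$ gives
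\[
    V_{k+1}(t)\le(t^2-t)F_k+\norm{x_{k-1}+\vartheta d_k}^2
    \le V_k(\vartheta)\le\cE_k .
\]
Also $V_{k+1}(0)=\norm{x_k}^2\le V_k(1)\le\cE_k$. Convexity of $V_{k+1}$ now
gives $\cE_{k+1}\le\cE_k$. Finally, with $z=x_{k-1}+t_kd_k$,
\[
    t_k^2W_k=V_k(t_k)-2\ip{x_{k-1}}{z}+\norm{x_{k-1}}^2\le4\cE_k .
\]

$(ii)$ We have $\norm{x_k}^2\le F_k/q\le2\bar t^{\,2}F_k$. For
$0\le\vartheta\le\bar t$ it follows that
\[
    V_k(\vartheta)\le\bar t^{\,2}F_k
    +\bar t^{\,2}\bigl(\sqrt{2F_k}+\norm{d_k}\bigr)^2\le4\bar t^{\,2}W_k .
\]

\emph{Contraction on a plateau.}
Set
\begin{align*}
    U_j&:=\tau^2V_j(\bar t)-(\tau^2-q)V_j(0)\\
    &\phantom{:}=F_j+(1-2\tau+q)\norm{d_j}^2+2(\tau-q)\ip{d_j}{x_j}
    +q\norm{x_j}^2 .
\end{align*}
For a plateau step, Lemma~\ref{lem_desc} with $\nu=\mu$ and $\alpha=\tau$
gives
\[
    U_{j+1}\le\rho F_j+(1-q)\bar\beta^2\norm{d_j}^2
    +2(1-q)\tau\bar\beta\ip{d_j}{x_j}+\rho q\norm{x_j}^2 .
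\]
From \eqref{eq_par},
\[
    (1-q)\tau=\rho a,\qquad \tau-q=\rho(a-q),\qquad
    1-2\tau+q=\rho(1+q-a).
\]
Hence $(1-q)\tau\bar\beta=\rho(\tau-q)$, and
\[
    \rho(1-2\tau+q)-(1-q)\bar\beta^2=\frac{\rho^2q^2}{a^2}(3+5q-4a).
\]
This is nonnegative because $(3+5q)^2-16a^2=(1-q)(9+7q)$. Therefore
$U_{j+1}\le\rho U_j$, and $U_{k+i}\le\tau^2\rho^i\bE_k$ for $0\le i\le n$.

\emph{Return to the energy $\bE$.}
Using $F_j\ge q\norm{x_j}^2$ and completing the square,
\[
    U_j\ge(1+q)\Bigl\|x_j-\frac{\rho}{1+q}x_{j-1}\Bigr\|^2
    +\frac{a^2-(\tau+q)^2}{1+q}\norm{x_{j-1}}^2 .
\]
By \eqref{eq_rel}, this gives $\norm{x_j}\le\rho\norm{x_{j-1}}+\sqrt{U_j}$.
Since $\norm{x_k}^2\le\bE_k$ and $2\sqrt\rho+\tau\le2$, induction yields
$\norm{x_{k+i}}^2\le4\rho^i\bE_k$ for $0\le i\le n$. Thus
$V_{k+n}(0)\le4\rho^{n-1}\bE_k$, and
\[
    V_{k+n}(\bar t)\le\tau^{-2}U_{k+n}+\tfrac12V_{k+n}(0)
    \le3\rho^{n-1}\bE_k .\qedhere
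\]
\end{proof}

\subsection{Paused and sawtooth inertial coefficients}

Call the step that produces $x_k$ \emph{step $k$}, and put
$k_0:=\lceil2\bar t\rceil-1$. In both schedules below, steps $2,\dots,k_0$
are ramp steps, so that $t_{k_0}=(k_0+1)/2\ge\bar t$. The numbers
$\omega_k\in[1,t_{k+1}]$ are arbitrary.

\begin{theorem}\label{thm_dpause}
Let $N_c\ge k_0$ and $N_s\ge1$ be integers, and let $N=N_c+N_s$. After step
$k_0$, take $N_s$ plateau steps and then ramp steps. Then
\[
    \Phi(x_N)-\Phi^*\le\frac{2R^2}{sN_c^2}.
\]
If $f$ is $\mu$-strongly convex, then also
$\Phi(x_N)-\Phi^*\le8R^2\rho^{N_s-1}/(sN_c^2)$.
\end{theorem}

\begin{proof}
We have $t_N=\bar t+(N_c-k_0)/2\ge N_c/2$, so the residual is at most
$2\cE_N/(sN_c^2)$. Theorem~\ref{thm_denergy} gives $\cE_N\le R^2$. In the
strongly convex case it gives $\cE_N\le\bE_{k_0+N_s}\le4\rho^{N_s-1}R^2$.
\end{proof}

\begin{theorem}\label{thm_dsaw}
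Let $\eps\in(0,1)$, and set
\[
    n_0=\lceil14\bar t\rceil,\qquad K_0=\lceil(2n_0+1)/\eps\rceil,\qquad
    n_j=2^jn_0,\qquad K_j=2^jK_0 .
\]
For $k>k_0$, let step $k$ be a ramp step if $K_j-n_j<k\le K_j$ for some
$j\ge0$, and a plateau step otherwise. Then
\[
    \Phi(x_k)-\Phi^*\le\frac{512R^2}{s\eps^2k^2},\qquad k\ge1 .
\]
If $f$ is $\mu$-strongly convex, then also
\[
    \Phi(x_k)-\Phi^*\le30\mu R^2\rho^{(1-\eps)k-3},\qquad k\ge k_0 .
\]
\end{theorem}

\begin{proof}
Since $K_0>2n_0$ and $n_0>k_0$, every tooth is preceded by a plateau. Hence
$t_{K_j}=\bar t+n_j/2\ge8\bar t$. Also $\eps K_0\le2n_0+2\le32\bar t$.

For $k\le k_0$ the residual is at most $2R^2/(sk^2)$. For $k_0\le k\le K_0$
it is at most $R^2/(2s\bar t^{\,2})\le512R^2/(s\eps^2k^2)$. For
$K_j\le k\le2K_j$ it is at most $W_{K_j}/(2s)\le8R^2/(sn_j^2)$, and here
$\eps k\le5n_j$. This proves the first estimate.

Let $f$ be $\mu$-strongly convex. By Theorem~\ref{thm_denergy},
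$\bE_k\le\bE_{K_j-n_j}$ along the $j$th tooth, and
\[
    \bE_{K_j}\le16(\bar t/t_{K_j})^2\cE_{K_j}\le\tfrac14\bE_{K_j-n_j}.
\]
Let $B(k)$ be the number of ramp steps in $(k_0,k]$ plus the number of teeth
completed by step $k$. Induction over the teeth gives
\[
    \bE_k\le4R^2\rho^{k-k_0-B(k)-1},\qquad k\ge k_0 .
\]
The quantity $B(k)-\eps k$ increases only along teeth, and
\[
    B(K_j)=(2^{j+1}-1)n_0+j+1\le2^j(2n_0+1)\le\eps K_j .
\]
So $B(k)\le\eps k$. Moreover $k_0+1\le2(\bar t-1)+3$ and
$\rho^{-(\bar t-1)}\le e$. The second estimate now follows from
$\Phi(x_k)\le\tau^2\bE_k/(2s)\le\mu\bE_k$.
\end{proof}

\paragraph{Relation to the He--Fang and Ushiyama schemes.}
By \eqref{eq_rel}, $\rho^{1-\eps}<1-\sqrt q$ for all sufficiently small
$\eps$. Theorem~\ref{thm_dsaw} then improves the linear factor in
\eqref{eq_HF} and frees the polynomial term from strong convexity.
Ushiyama's factor $(1-q)/(1+\sqrt{2q-q^2})$ \cite{U} is slightly smaller than
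$\rho$ and agrees with it to first order in $\sqrt q$. His estimates, like
those of \cite{HF}, require the tuned value of $\mu$ to be valid.

\section{Lower bounds and the exact trade-off}\label{sec_lower}

We show that every damping divides its time between the two regimes. We
introduce a family of test functions, select one member for each regime, and
then combine the two estimates. Replacing $\Phi$ by $\Phi/\mu$ and $t$ by
$\sqrt\mu\,t$ reduces the problem to $\mu=1$, which we assume until
Theorem~\ref{thm_lower}.

Fix an integer $M\ge2$ and cut $[0,T]$ into $M^2$ \emph{cells} of length
$\Delta=T/M^2$. A cell is \emph{light} if the integral of $\delta$ over it is
at most $\log M$, and \emph{heavy} otherwise. Let $\lambda$ be the proportion
of light cells. To leading order, convex progress will occur only in light
cells and exponential progress only in heavy cells.

\subsection{A family of chain functions}

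As in the oracle lower bounds of \cite{NY,D,DT}, our functions release their
coordinates one at a time. Here the delay comes from inertia, since each
coordinate starts from rest under a bounded force. In this subsection and the
next, subscripts on $x$ denote coordinates.

Let $\nu\in\{0,1\}$, $\eta>0$, and $\xi_i,b_i>0$ for $1\le i\le n$. On
$\R^n$, define
\[
    \ell_i^\pm(x):=\pm b_i\xi_ix_i-\nu\sum_{j>i}\xi_jx_j,
    \qquad
    \ell(x):=\max_{i,\pm}\ell_i^\pm(x),
\]
and
\begin{equation}\label{eq_chain}
    \Phi(x):=\frac\nu2\norm{x}^2+\max_{p\in\mathcal P}
    \Bigl\{\sum_{i,\pm}p_i^\pm\ell_i^\pm(x)-\frac\eta2\norm{p}^2\Bigr\},
    \qquad
    \mathcal P:=\Bigl\{p\in\R_+^{2n}:\sum_{i,\pm}p_i^\pm\le1\Bigr\}.
\end{equation}
The maximizer $p=p(x)$ is the projection of $(\ell_i^\pm(x)/\eta)$ onto
$\mathcal P$. Thus $\nabla\Phi(x)=\nu x+\sum p_i^\pm\nabla\ell_i^\pm$ is
Lipschitz. The function $\Phi$ is $\nu$-strongly convex, and
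$\Phi\ge0=\Phi(0)$. Moving or adding mass to an index that attains $\ell(x)$
shows that
\begin{equation}\label{eq_select}
    p_j^\pm>0\ \Longrightarrow\ \ell_j^\pm(x)\ge\ell(x)-\eta,
    \qquad\quad
    \ell(x)>\eta\ \Longrightarrow\ \sum_{i,\pm}p_i^\pm=1 .
\end{equation}

Start \eqref{dy} at $\xi=(\xi_1,\dots,\xi_n)$. Put $w_i:=1-x_i/\xi_i$,
$c_i:=\ell_i^+(\xi)$ and $c_{n+1}:=0$.

\begin{lemma}\label{lem_chain}
Suppose that the numbers $\kappa_i>0$ satisfy
\begin{equation}\label{eq_gap}
    c_i-b_i\xi_i^2\kappa_i>c_{i+1}+\eta,\qquad1\le i\le n .
\end{equation}
Let $\hat t_i\in(0,+\infty]$ be the first time at which $|w_i|=\kappa_i$. Up
to time $\hat t_i$, we have $x_j=\xi_j$ for all $j>i$, and
\begin{equation}\label{eq_w}
    \ddot w_i+\delta\dot w_i+\nu w_i=\varphi_i,
    \qquad|\varphi_i|\le(b_i+\nu)(p_i^++p_i^-).
\end{equation}
In particular, with $\hat t_0:=0$, both $w_i$ and $\dot w_i$ vanish up to
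time $\hat t_{i-1}$.
\end{lemma}

\begin{proof}
Consider a point with $x_j=\xi_j$ for $j>i$ and $|w_i|\le\kappa_i$. By
\eqref{eq_gap}, $\ell_i^+(x)>c_{i+1}+\eta\ge\eta$, whereas
$\ell_j^\pm(x)\le c_j\le c_{i+1}$ for $j>i$. By \eqref{eq_select}, $p$ has
total mass one and vanishes at all indices $j>i$. Consequently
$\partial_j\Phi=0$ for $j>i$, and
\[
    \partial_i\Phi/\xi_i=-\nu w_i+b_i(p_i^+-p_i^-)+\nu(p_i^++p_i^-).
\]
Now solve \eqref{dy} for the restriction of $\Phi$ to the affine subspace
$\{x_j=\xi_j,\ j>i\}$. This curve solves the full equation until $|w_i|$
reaches $\kappa_i$. By uniqueness it coincides with $x$ until then.
\end{proof}

\subsection{Convex and strongly convex test functions}

\begin{proposition}\label{prop_c}
For every damping there is a function \eqref{eq_chain} with $\nu=0$ such that
\[
    \frac{\Phi(x(T))}{\norm{\xi}^2}
    \ge\frac{2}{(1+5/\sqrt M)(\lambda+5/\sqrt M)^2\,T^2}.
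\]
The function depends only on $T$, $M$ and the set of light cells.
\end{proposition}

\begin{proof}
Let $n=M$ and $u_i=iT/M$. The window $[u_{i-1},u_i]$ consists of $M$ cells.
Let $l_i$ of them be light. We claim that
\begin{equation}\label{eq_D}
    D_i:=\iint_{u_{i-1}<u<t<u_i}e^{-\int_u^t\delta}\,\dd u\,\dd t
    \le\frac{\Delta^2}2(l_i^2+9M).
\end{equation}
Pairs $(u,t)$ with both points in light cells contribute at most
$l_i^2\Delta^2/2$. Pairs whose cells are separated by a heavy cell have
integrand at most $1/M$, so they contribute at most $M\Delta^2/2$. In every
remaining pair, one point lies in a heavy cell and no heavy cell separates
the two cells. If that point is $u$, then $t$ leaves at most two possible
cells for it, and symmetrically if it is $t$. These pairs have area at most
$4M\Delta^2$, which proves \eqref{eq_D}.

Put $h_i=\Delta(l_i+4\sqrt M)$, $a_0=T/\sqrt M$ and $a_i=a_{i-1}+h_i$. Choose
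\[
    \xi_i^2=\frac{h_ia_i}{2a_{i-1}},\qquad
    b_i=\frac1{a_{i-1}\xi_i^2},\qquad
    \kappa_i=\frac{b_i\Delta^2}{2}(l_i^2+10M).
\]
Then $c_i=b_i\xi_i^2=1/a_{i-1}$ and $\kappa_i<b_ih_i^2/2=h_i/a_i$. For
sufficiently small $\eta$ we therefore have
\begin{equation}\label{eq_level}
    c_i(1-\kappa_i)>1/a_i+\eta,\qquad1\le i\le n,
\end{equation}
which implies \eqref{eq_gap}.

If $\hat t_{i-1}\ge u_{i-1}$, then \eqref{eq_w} and \eqref{eq_D} give
$|w_i|\le b_iD_i<\kappa_i$ up to time $\min\{\hat t_i,u_i\}$. Hence
$\hat t_i\ge u_i$. By induction $\hat t_n\ge T$, and \eqref{eq_level} gives
\[
    \Phi(x(T))\ge\ell_n^+(x(T))-\eta/2\ge1/a_n .
\]
Finally, $a_n=(\lambda+5/\sqrt M)T$. Since $h_i\le5T/M$, we have
$a_i/a_{i-1}\le1+5/\sqrt M$, and so
$\norm{\xi}^2\le\frac12(1+5/\sqrt M)a_n$.
\end{proof}

For the strongly convex estimate we must stop the chain during each light
cell. We do so by placing a gap in the scales $\xi_i$. The next coordinate is
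then pushed only while all earlier coordinates are close to zero. In a light
cell those coordinates keep too much energy to stay there for long.

\begin{proposition}\label{prop_s}
Let $m\ge2$ be an integer, and let $T$ be sufficiently large in terms of $m$
and $M$. For every damping there is a function \eqref{eq_chain} with $\nu=1$
such that
\[
    \frac{\Phi(x(T))}{\norm{\xi}^2}
    \ge\frac1{8m}\exp\Bigl(-\frac{m+1}{m-1}\sqrt2\,(1-\lambda)T
    -M^2(1+2\sqrt T)\Bigr).
\]
The function depends only on $T$, $m$, $M$ and the set of light cells.
\end{proposition}

\begin{proof}
Constants in $\bigO(\cdot)$ depend only on $m$ and $M$.

\emph{Choice of the function.}
Let $h=1/(\sqrt2(m+1))$. Cut every heavy cell into $\lceil\Delta/h\rceil$
equal \emph{short intervals}, and leave the light cells whole. List the
resulting intervals in order as $[u_{i-1},u_i]$, $2\le i\le n$, so that
$u_1=0$, $u_n=T$ and $n=\bigO(T)$. Put $\xi_1=1$ and
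\[
    \xi_i=
    \begin{cases}
        \sqrt{1-1/m}\;\xi_{i-1},&[u_{i-1},u_i]\text{ short},\\
        e^{-\sqrt T}\,\xi_{i-1},&[u_{i-1},u_i]\text{ light}.
    \end{cases}
\]
Take $b_i=2m$, $\kappa_i=1/(2m)$ and $\eta=\xi_n^2/(2m)$. For large $T$ we
have $\xi_{i+1}^2\le(1-1/m)\xi_i^2$ for all $i$, where $\xi_{n+1}:=0$. Hence
\[
    \sum_{j>i}\xi_j^2\le(m-1)\xi_i^2,
    \qquad
    c_i-c_{i+1}=2m\xi_i^2-(2m+1)\xi_{i+1}^2\ge(1+1/m)\xi_i^2 ,
\]
and \eqref{eq_gap} holds.

We prove by induction that $\hat t_i\ge u_i$. This is clear for $i=1$.
Suppose that $\hat t_{i-1}\ge u_{i-1}$ but $\hat t_i<u_i$, and let
$I=[u_{i-1},\hat t_i]$. Multiplying \eqref{eq_w} by $\dot w_i$ and using
$\delta\ge0$ gives
\begin{equation}\label{eq_amp}
    \sqrt{w_i(t)^2+\dot w_i(t)^2}
    \le(2m+1)\int_{u_{i-1}}^t(p_i^++p_i^-)\,\dd u,\qquad t\in I .
\end{equation}

\emph{Short intervals.}
Here \eqref{eq_amp} gives $|\dot w_i(t)|\le(2m+1)(t-u_{i-1})$. Therefore
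$|w_i(\hat t_i)|\le(2m+1)h^2/2<\kappa_i$, a contradiction.

\emph{Light cells: where the coordinate can be pushed.}
Let $E$ be the set of times in $I$ at which $p_i^++p_i^->0$. At such a time,
\eqref{eq_select} and Lemma~\ref{lem_chain} give
\[
    \ell(x)\le2m\xi_i|x_i|+\eta\le A:=(2m+2)\xi_i^2 .
\]
Put $\Gamma_k=A+\sum_{j>k}\xi_j|x_j|$. The inequalities $\ell_k^\pm(x)\le A$
imply $2m\xi_k|x_k|\le\Gamma_k$. Thus, for $2\le k\le i$,
\[
    \Gamma_{k-1}\le\Bigl(1+\frac1{2m}\Bigr)\Gamma_k
    \le\frac{\xi_{k-1}}{\xi_k}\Gamma_k .
\]
Since $\Gamma_i\le(3m+1)\xi_i^2$, we obtain
$|x_k|\le\Gamma_i/(2m\xi_i)\le2\xi_i$ for $k\le i$. For $k>i$ we have
$x_k=\xi_k\le\xi_i$. So for $t\in E$ the point $x(t)$ lies in the closed
convex set
\[
    \mathcal K:=\{x:\ell(x)\le A,\ \norm{x}\le\varrho\},
    \qquad\varrho:=2\sqrt n\,\xi_i .
\]

\emph{Light cells: the time spent in $\mathcal K$.}
Let $H=W(u_{i-1})$. By the induction hypothesis,
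$x_{i-1}(u_{i-1})\ge\xi_{i-1}/2$, so
\begin{equation}\label{eq_H}
    H\ge\xi_{i-1}^2/8=e^{2\sqrt T}\xi_i^2/8 .
\end{equation}
Because the cell is light, \eqref{eq_W} gives $H/M^2\le W\le H$ on $I$. In
particular $\norm{x},\norm{\dot x}\le\sqrt{2H}$ there. On $\mathcal K$ we
have $\Phi\le A+\varrho^2/2=\bigO(T)\xi_i^2$, which is at most $H/(2M^2)$ for
large $T$. Hence $\norm{\dot x}^2\ge H/M^2$ on $E$.

We now use a multiplier argument in the spirit of Morawetz \cite{Mor}. Let
$\pi(t)$ be the projection of $x(t)$ onto $\mathcal K$. The curve $\pi$ is
Lipschitz. Monotonicity of the projection gives $\ip{\dot\pi}{\dot x}\ge0$
almost everywhere. Since $\pi=x$ on $E$, we have $\dot\pi=\dot x$ almost
everywhere on $E$. The forms $\ell_k^\pm$ are linear, so
\[
    \ip{\pi}{\nabla\Phi(x)}
    =\ip{\pi}{x}+\sum_{k,\pm}p_k^\pm(x)\,\ell_k^\pm(\pi)
    \le\varrho\sqrt{2H}+A .
\]
Integrating the identity
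\[
    \ip{\dot\pi}{\dot x}=\frac{\dd}{\dd t}\ip{\pi}{\dot x}
    +\delta\ip{\pi}{\dot x}+\ip{\pi}{\nabla\Phi(x)}
\]
over $I$ gives
\[
    \frac{H}{M^2}\,|E|\le(2+\log M+T)\varrho\sqrt{2H}+AT .
\]
By \eqref{eq_H}, $|E|=\bigO(T^{3/2}e^{-\sqrt T})$. For large $T$,
\eqref{eq_amp} then gives $|w_i(\hat t_i)|\le(2m+1)|E|<\kappa_i$. This
contradiction completes the induction.

\emph{Final estimate.}
Since $\hat t_n\ge T$, we have $\Phi(x(T))\ge x_n(T)^2/2\ge\xi_n^2/8$. Also
$\norm{\xi}^2\le m$. There are at most $M^2$ light cells and at most
$(1-\lambda)T/h+M^2$ short intervals. The claim follows from the definition
of $\xi_n$ and the inequality $-\log(1-1/m)\le1/(m-1)$.
\end{proof}

\subsection{The attainable region}

\begin{theorem}\label{thm_lower}
For every $\eps>0$ there is $T_\eps$ such that the following statements hold
for all $\mu>0$.
\begin{enumerate}
\item[(i)] If $\sqrt\mu\,T\ge T_\eps$, then for every damping $\delta$ there
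is $\lambda\in[0,1]$ with
\[
    e_0(\delta,T)\ge\frac{2}{(\lambda+\eps)^2T^2},
    \qquad
    e_\mu(\delta,T)\ge\mu\,e^{-(1-\lambda+\eps)\sqrt{2\mu}\,T}.
\]
\item[(ii)] For every $T\ge T_\eps$ there is $N_0$ with the following
property. Let $N\ge N_0$, $N\sqrt{s\mu}=T$ and
$\beta_0,\dots,\beta_{N-1}\in[0,1]$. Then there are $\lambda\in[0,1]$ and two
problems with $g=0$ and $L\le1/s$, the first convex and the second
$\mu$-strongly convex, on which \eqref{alg} satisfies, respectively,
\[
    \frac{\Phi(x_N)-\Phi^*}{R^2}\ge\frac{2}{(\lambda+\eps)^2sN^2},
    \qquad
    \frac{\Phi(x_N)-\Phi^*}{R^2}
    \ge\mu\,e^{-(1-\lambda+\eps)\sqrt{2s\mu}\,N}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling we may take $\mu=1$.

$(i)$ Choose $M$ and $m$ large in terms of $\eps$, and then choose $T_\eps$
large. Propositions~\ref{prop_c} and~\ref{prop_s} give both inequalities,
even with $\eps/2$ in place of $\eps$.

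$(ii)$ Let $h=\sqrt s=T/N<1$ and $v_k=d_k/h$. For $g=0$, the scheme
\eqref{alg} reads
\begin{equation}\label{eq_map}
    v_{k+1}=\beta_kv_k-h\nabla\Phi(x_k+h\beta_kv_k),
    \qquad x_{k+1}=x_k+hv_{k+1}.
\end{equation}
Let $\delta$ be constant on each interval $[kh,kh+h^2]$, with integral
$-\log\max\{\beta_k,h^2\}$ there, and let it vanish elsewhere. Take the two
test functions that part $(i)$ assigns to this damping.

These functions belong to a finite family that depends only on $\eps$ and
$T$, because there are finitely many possible sets of light cells. Their
Lipschitz constants are therefore bounded independently of $N$ and
$(\beta_k)$. By \eqref{eq_W}, so are $x$, $\dot x$ and $\nabla\Phi(x)$ on
$[0,T]$. From \eqref{eq_int},
\begin{align*}
    \dot x(kh+h)&=\beta_k\dot x(kh)-h\nabla\Phi(x(kh))+\bigO(h^2),\\
    x(kh+h)&=x(kh)+h\dot x(kh+h)+\bigO(h^2),
\end{align*}
with uniform constants. Thus the sampled trajectory satisfies \eqref{eq_map}
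up to an error $\bigO(h^2)$ per step. The map \eqref{eq_map} is
$(1+\bigO(h))$-Lipschitz, so $\norm{x_N-x(T)}=\bigO(h)$. For large $N$ we
have $L\le1/s$, and the margin between $\eps/2$ and $\eps$ absorbs this
error.
\end{proof}

\begin{corollary}\label{cor_region}
Fix $\mu>0$.
\begin{enumerate}
\item[(i)] Let $C>0$ and $r\ge0$. There are dampings $\delta_T$ with
$e_0(\delta_T,T)\le C/T^2$ for all large $T$ and
$e_\mu(\delta_T,T)=\bigO(e^{-rT})$ if and only if
\begin{equation}\label{eq_region}
    \sqrt{\frac2C}+\frac{r}{\sqrt{2\mu}}\le1 .
\end{equation}
\item[(ii)] Let $r>0$. There is a single damping with
$e_0(\delta,t)=\bigO(t^{-2})$ and $e_\mu(\delta,t)=\bigO(e^{-rt})$ if and
only if $r<\sqrt{2\mu}$. For $r=(1-\eps)\sqrt{2\mu}$, the infimum of
$\limsup_{t\to\infty}t^2e_0(\delta,t)$ over such dampings lies between
$2/\eps^2$ and $128/\eps^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
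If \eqref{eq_region} holds, apply Theorem~\ref{thm_pause} with
$T_c=\sqrt{2/C}\,T$. Conversely, for any $\eps'>0$ and large $T$,
Theorem~\ref{thm_lower}$(i)$ gives a number $\lambda$ with
\[
    \sqrt{2/C}\le\lambda+\eps',
    \qquad
    r/\sqrt{2\mu}\le1-\lambda+\eps'+\bigO(1/T).
\]
Add these inequalities, let $T\to\infty$, and then let $\eps'\downarrow0$.
This proves $(i)$. Part $(ii)$ follows from $(i)$ and Theorem~\ref{thm_saw}.
\end{proof}

Similarly, Theorem~\ref{thm_lower}$(ii)$ matches Theorem~\ref{thm_dpause}
with $N_c\approx\lambda N$, since $-\log\rho\sim\sqrt{2s\mu}$. The limits are
taken in this order: first $s\mu\downarrow0$ with $N\sqrt{s\mu}$ fixed, then
$N\sqrt{s\mu}\to\infty$.

\begin{remark}\label{rem_limit}
If $\liminf_{t\to\infty}\delta(t)>0$, then for each $M$ all cells are heavy
once $T$ is large. Proposition~\ref{prop_c} then gives
$T^2e_0(\delta,T)\to+\infty$. Hence no damping with a positive limit,
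including the transition dampings of \cite{HF,KY,U}, satisfies the first
estimate of Theorem~\ref{thm_saw}.
\end{remark}

\begin{remark}
The estimate on short intervals uses only $\delta\ge0$. If every cell is cut
into short intervals, the test function does not depend on $\delta$, and
Proposition~\ref{prop_s} holds with $\lambda=0$. The ceiling $\sqrt{2\mu}$ on
the worst-case exponent, proved for constant damping in \cite{PT}, therefore
extends to all time-dependent dampings, even those generated by state
feedback. The full trade-off \eqref{eq_region} concerns prescribed dampings,
since its proof uses the same $\delta$ on two objectives.
\end{remark}

\section{Conclusion}\label{sec_conc}

For the inertial dynamic with a prescribed damping, the times needed for a
convex guarantee and for a strongly convex guarantee add up, to leading
order. A paused Nesterov damping attains the resulting region, and a sawtooth
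damping attains every exponent below $\sqrt{2\mu}$ without a horizon. Both
constructions carry over to the two forward-backward schemes. They strengthen
the estimates of \cite{HF} in the exponent and in the class of objectives
covered.

Three questions remain open. The best horizon-free constant is determined
here only within a factor of $64$. The discrete lower bound is proved only in
the ill-conditioned limit. We also do not know whether a similar additive law
holds for prescribed methods with arbitrary memory.

\end{document}
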